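# WEAK CONVERGENCE OF THE METRIC PROXIMAL POINT ALGORITHM CHARACTERIZES HILBERT SPACES IN INFINITE DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the unconstrained proximal point algorithm of Alber and Yao, in which each step minimizes a convex function plus a multiple of the squared distance to the previous iterate. Let the parameters have infinite sum. In every infinite-dimensional real Banach space whose norm is not induced by an inner product, we construct a Lipschitz convex function with a minimizer and a proximal sequence that tends to infinity in norm. We also construct a coercive one with a proximal sequence that does not converge weakly. Thus the classical weak convergence theorem characterizes Hilbert spaces isometrically among infinite-dimensional Banach spaces. Moreover, for constant parameters and a given initial distance to a minimizer, the worst-case error in function values is $O(n^{-1/3})$ in every Banach space, and this order can be improved if and only if the space is superreflexive.

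*Key words and phrases:* Proximal point algorithm, Metric resolvent, Weak convergence, Characterization of Hilbert spaces, Superreflexivity.

## 1. INTRODUCTION

Let $f$ be a proper lower semicontinuous convex function on a real Hilbert space. Let $\lambda_n>0$ and $\sigma_n=\lambda_1+\dots+\lambda_n$. The *proximal point algorithm* of Martinet [17] and Rockafellar [23] is
$$x_n=(I+\lambda_n\partial f)^{-1}x_{n-1},\qquad n=1,2,\dots. \tag{1}$$
If $f$ has a minimizer $u$ and $\sigma_n\to\infty$, then $\{x_n\}$ converges weakly to a minimizer (Brézis and Lions [4]). Güler [11] showed that strong convergence may fail, and proved that
$$f(x_n)-f(u)\le C\,\frac{\|x_0-u\|^2}{\sigma_n} \tag{2}$$
with $C=1/2$. Solodov and Svaiter [24] obtained strong convergence by adding a projection onto two half-spaces, the so-called hybrid step.

In a real Banach space $E$ with duality mapping $J$, scheme (1) has two standard counterparts. The first is
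$$Jx_{n-1}\in Jx_n+\lambda_n\partial f(x_n). \tag{3}$$
It converges weakly when $E$ is uniformly convex and uniformly smooth, $J$ is weakly sequentially continuous, $\inf\lambda_n>0$ and a minimizer exists [14]. Its hybrid versions are due to Kamimura and Takahashi [15] and to Ceng, Huang and Liou [6].

The second counterpart, which motivated [6], is the scheme $x_n\in x_{n-1}-\lambda_nJ^{-1}\partial f(x_n)$ of Alber and Yao [1], written here without its projection onto a constraint set. It amounts to
$$x_n\in\operatorname*{argmin}_{x\in E}\Big\{f(x)+\frac{1}{2\lambda_n}\|x-x_{n-1}\|^2\Big\}. \tag{4}$$
We call (4) the *metric proximal point algorithm*. As recalled in [6], Alber and Yao proved that $f(x_n)\to\min f$ when $E$ is uniformly convex and uniformly smooth, $\inf\lambda_n>0$, $\partial f$ is bounded and the initial sublevel set is bounded. Ohsawa and Takahashi [19] obtained convergent iterates in such spaces by adding a hybrid step to (4).

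These results do not say whether (4) itself converges, or what happens when sublevel sets are unbounded. The usual proofs are known to break down. Gradient flows of convex functions on normed spaces need not be contractive (Ohta and Sturm [20]), and a steepest descent step can move away from the solution (see Richtárik and Qian [22]). This still leaves room for convergence, for instance when $J$ is weakly sequentially continuous or the norm is nearly Euclidean.

Our main result is that no such assumption helps. If $E$ is infinite-dimensional and $\sigma_n\to\infty$, then each of the following properties forces the norm of $E$ to come from an inner product (Theorem 3.4):

- all sequences (4) for coercive Lipschitz convex functions converge weakly;
- all sequences (4) for Lipschitz convex functions with a minimizer are bounded;
- all the latter sequences satisfy (2) with a common constant $C$.

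No reflexivity, smoothness or strict convexity is assumed. When $E$ is not strictly convex, a step of (4) need not be unique, and our examples make a particular choice.

The proof rests on one observation. A non-Euclidean space of dimension at least three contains three vectors that are Birkhoff orthogonal to a vector $e\ne0$ and add up to $e$. Steps along them form a closed triangle modulo $e$ but produce a drift along $e$. A descent path cannot run repeatedly around a triangle, so we repair the path by moves in new directions. The drifts add up linearly, whereas the repairs add up in squares. New directions are also the source of bounded self-contracted curves of infinite length in Hilbert space; see [7].

In §4 we examine what replaces (2). For $\lambda_n\equiv1$ and $\|x_0-u\|\le1$, the error is at most $\frac12n^{-1/3}$ in every Banach space. A better power holds if $E$ is superreflexive. Otherwise the worst case is at least $\frac1{11}n^{-1/3}$ for every $n$. The idea behind the general upper bound, trading growth of the distance against decrease of the objective, comes from greedy approximation [8] and boosting [18]. The exponent $1/3$ also appears in [22], as an upper bound for a linearized method on smooth functions in finite dimension. To our knowledge, the dichotomy is new.

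## 2. PRELIMINARIES

All spaces are real. We write $\chi(x)$ for the value of $\chi\in E^*$ at $x\in E$, and
$$Jx=\{\chi\in E^*:\chi(x)=\|x\|^2=\|\chi\|^2\}.$$
A functional $\chi$ *norms* $x$ if $\|\chi\|=1$ and $\chi(x)=\|x\|$. A function is *coercive* if its sublevel sets are bounded.

Let $f:E\to(-\infty,\infty]$ be proper and convex. A finite or infinite sequence satisfying (4) is a *proximal sequence* of $f$. By the sum rule for subdifferentials, (4) holds if and only if there is $g_n$ with
$$g_n\in\partial f(x_n),\qquad \lambda_ng_n\in J(x_{n-1}-x_n). \tag{5}$$
If $E$ is strictly convex, a proximal sequence is determined by $x_0$. If $\tilde f\ge f$ is convex and agrees with $f$ at $x_1,x_2,\dots$, then the sequence is also a proximal sequence of $\tilde f$.

Put $s_n=\|x_{n-1}-x_n\|$ and $G_n=\|g_n\|=s_n/\lambda_n$.

**Lemma 2.1.** *The sequence $\{G_n\}$ is nonincreasing, and for $j<n$,*
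$$f(x_j)\ge f(x_n)+G_n(s_{j+1}+\dots+s_n). \tag{6}$$

*Proof.* Monotonicity of $\partial f$ gives
$$G_{n+1}s_{n+1}=g_{n+1}(x_n-x_{n+1})\le g_n(x_n-x_{n+1})\le G_ns_{n+1}.$$
Since $G_{n+1}=0$ when $s_{n+1}=0$, the first claim follows. Summing the subgradient inequalities $f(x_{k-1})\ge f(x_k)+G_ks_k$ gives (6). ∎

We use the following classical results.

**Lemma 2.2** (Kakutani [13]). *A three-dimensional normed space in which every two-dimensional subspace is the range of a projection of norm one is Euclidean.*

**Lemma 2.3** (Ewald, Larman and Rogers [10]). *The directions of the segments on the boundary of a convex body in $\mathbf R^3$ form a null subset of the sphere.*

**Lemma 2.4** (Dvoretzky [9]). *For every $N$, an infinite-dimensional Banach space has an $N$-dimensional subspace carrying a Euclidean norm $|\cdot|$ with $\|w\|\le|w|\le2\|w\|$.*

**Lemma 2.5** (Krein, Krasnosel'skii and Milman; see [16, Lemma 2.c.8]). *If $F$ and $V$ are finite-dimensional subspaces of $E$ with $\dim F<\dim V$, then some $w\in V$ satisfies $\|w\|=\operatorname{dist}(w,F)=1$.*

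A Banach space is *superreflexive* if it has an equivalent uniformly convex norm.

**Lemma 2.6** (James; see [12] and [21, Chapter 11]). *$E$ is superreflexive if and only if there are $N\ge2$ and $\kappa<1$ such that all $v_1,\dots,v_N$ in the unit ball satisfy*
$$\min_{1\le k<N}\Big\|\sum_{j>k}v_j-\sum_{j\le k}v_j\Big\|\le\kappa N. \tag{7}$$

**Lemma 2.7** (Bollobás [3]). *For each $\varepsilon>0$ there is $\varepsilon'>0$ with the following property. If $\|v\|,\|\varphi\|\le1$ and $\varphi(v)>1-\varepsilon'$, then there are a unit vector $v'$ and a functional $\varphi'$ norming it with $\|v-v'\|,\|\varphi-\varphi'\|<\varepsilon$.*

## 3. DIVERGENCE THEOREMS

Throughout this section $\{\lambda_n\}$ is a fixed positive sequence with $\sigma_n\to\infty$. The first lemma isolates the only property of non-Euclidean norms that we need.

**Lemma 3.1.** *Let $F$ be a three-dimensional normed space that is not Euclidean. Then there are $e\neq0$ and $u_1,u_2,u_3$ in $F$ such that $\|u_i\|\le1$ and*
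$$u_1+u_2+u_3=e,\qquad \|u_i+te\|>\|u_i\|\quad(t\ne0,\ i=1,2,3). \tag{8}$$

*Proof.* Let $D$ be the set of unit vectors $e$ for which $\mathbf Re$ is the kernel of a projection of norm one. A limit of such projections is again a projection of trace two and norm one, so $D$ is closed. If $D$ were the whole sphere, the adjoint projections and Lemma 2.2 would show that $F^*$, and hence $F$, is Euclidean. By Lemma 2.3, we can therefore choose a unit vector $e\notin D$ that is parallel to no segment of the unit sphere.

Each line $x+\mathbf Re$ then has a unique point $Qx$ of least norm. The map $Q$ is homogeneous and idempotent, vanishes exactly on $\mathbf Re$, and satisfies $\|Qx\|\le\|x\|$. As $e\notin D$, it is not additive. Hence
$$Qx+Qy+Q(-x-y)=ce$$
for some $x,y\in F$ and $c\neq0$. Take the three summands as $u_1,u_2,u_3$, replace $e$ by $ce$, and rescale. ∎

The second lemma turns a polygonal path into a proximal sequence.

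**Lemma 3.2.** *Let $y_0,y_1,\ldots\in E$, and for $m\ge1$ let $\chi_m$ norm $y_{m-1}-y_m\neq0$. Suppose that there are $z\in E$ and numbers $\eta_m>0$ with*
$$\chi_m(y_m-y_l)\ge\eta_m\quad(l>m),\qquad \chi_m(y_m-z)\ge\eta_m. \tag{9}$$
*Then there is a Lipschitz convex function $f\ge0$ with $f(z)=0$ and a proximal sequence of $f$ that runs along the segments $[y_{m-1},y_m]$ in order and visits every $y_m$. Moreover, $f>0$ on these segments.*

*Proof.* Put $d_m=\|y_{m-1}-y_m\|$. For integers $0=n_0<n_1<\cdots$, set
$$T_m=\sigma_{n_m}-\sigma_{n_{m-1}},\qquad \mu_m=d_m/T_m,$$
where $\sigma_0=0$. Since $\sigma_n\to\infty$, we can choose the $n_m$ successively so that, for $m\ge2$,
$$\mu_m\le\mu_{m-1},\qquad \mu_md_m\le2^{-m}\min_{j<m}\mu_j\eta_j.$$
Then $c_m=\sum_{j>m}\mu_jd_j$ is finite and positive, and $c_m\le\mu_m\eta_m$ for $m\ge1$. Define
$$\ell_m(x)=c_m+\mu_m\chi_m(x-y_m),\qquad f=\max\Big\{0,\ \sup_{m\ge1}\ell_m\Big\}.$$

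By (9), $\ell_m(z)\le0$, and $\ell_m(y_l)\le0$ for $l>m$. For $l\le m$,
$$\ell_m(y_l)\le c_m+\mu_m(d_{l+1}+\dots+d_m)\le c_l, \tag{10}$$
with equality when $l=m-1$ or $l=m$. Thus $f$ is finite, convex and $\mu_1$-Lipschitz, with $f(z)=0$ and $f(y_l)=c_l$.

The affine minorant $\ell_m$ agrees with $f$ at both ends of $[y_{m-1},y_m]$, hence on the whole segment. So $\mu_m\chi_m$ is a subgradient of $f$ at each point of that segment. Put $x_0=y_0$ and
$$x_n=x_{n-1}-\frac{\lambda_n}{T_m}(y_{m-1}-y_m)\qquad(n_{m-1}<n\le n_m).$$
Then $x_{n_m}=y_m$ and $\|x_{n-1}-x_n\|=\lambda_n\mu_m$, so (5) holds with $g_n=\mu_m\chi_m$. ∎

**Theorem 3.3.** *Let $E$ be an infinite-dimensional Banach space whose norm is not induced by an inner product, and let $\sigma_n\to\infty$. Then the following hold:*

(i) *Some Lipschitz convex function $f$ on $E$ has a minimizer and a proximal sequence with $\|x_n\|\to\infty$ and $f(x_n)>\min f$ for all $n$.*

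(ii) *Some coercive Lipschitz convex function on $E$ has a relatively compact proximal sequence whose cluster points form a nondegenerate segment. In particular, this sequence does not converge weakly.*

*Proof.* We proceed in five steps.

**Step 1. Preparation.** The parallelogram law fails in $E$, so $E$ has a three-dimensional subspace $F$ that is not Euclidean. Take $e,u_1,u_2,u_3\in F$ from Lemma 3.1. By (8) and convexity, there is $\varepsilon\in(0,1/3]$ such that
$$\|u_i+te\|>\|u_i\|+5\varepsilon\qquad(|t|\ge1/6,\ i=1,2,3). \tag{11}$$
Choose functionals norming the points of a finite $\varepsilon$-net in the unit sphere of $F$. Their common kernel $Y$ is closed, has finite codimension, and satisfies
$$\|y+w\|\ge(1-\varepsilon)\|y\|\qquad(y\in F,\ w\in Y). \tag{12}$$

Divide the positive integers into consecutive blocks $B_1,B_2,\dots$, where $B_i$ has $3\cdot4^i$ elements. Each block will receive a sign, which may depend on the construction in earlier blocks. For $k\in B_i$, let $\theta_k\in\{-1,1\}$ be the sign of $B_i$, and put
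$$\delta_k=4^{-i},\qquad p_k=\theta_ku_j,\quad\text{where } j\in\{1,2,3\},\ j\equiv k \pmod 3.$$

**Step 2. The directions.** Put $w_0=0$. We construct inductively unit vectors $w_k\in Y$, vectors $a_k$, and functionals $\varphi_k,\psi_k$ of norm one.

At the start of $B_i$, apply Lemma 2.4 to the intersection of $Y$ with the kernels of all functionals chosen so far. This gives a subspace $H_i$ of dimension $9\cdot4^i+1$ with a Euclidean norm $|\cdot|$.

Let $k\in B_i$. Consider the vectors of $H_i$ that are annihilated by all earlier $\varphi_j,\psi_j$ and are orthogonal, for $|\cdot|$, to the earlier $w_j$ of this block. They form a subspace of dimension at least $4$. By Lemma 2.5, it contains $w_k$ with $\|w_k\|=\operatorname{dist}(w_k,F)=1$. The Hahn–Banach theorem provides $\psi_k$ that norms $w_k$ and vanishes on $F$.

Let $\nu(x)=\operatorname{dist}(x,\mathbf Re)$, so that $\nu(p_k)=\|p_k\|\le1$ and $\nu(w_k)=1$. The continuous function
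$$\rho\mapsto\nu(p_k+\varepsilon w_{k-1}+\rho w_k)$$
is at most $\|p_k\|+\varepsilon$ at $\rho=0$. At $\rho=3$ it is at least $2-\varepsilon\ge\|p_k\|+2\varepsilon$. Hence there are $\rho_k\in(0,3]$ and $t_k\in\mathbf R$ such that
$$a_k=p_k+t_ke+\varepsilon w_{k-1}+\rho_kw_k\quad\text{satisfies}\quad\|a_k\|=\nu(a_k)=\|p_k\|+2\varepsilon.$$
By the Hahn–Banach theorem, some $\varphi_k$ norms $a_k$ and vanishes at $e$. This completes the induction step, and
$$\varphi_k(w_j)=\psi_k(w_j)=0\qquad(j>k). \tag{13}$$

We record two estimates. First,
$$\rho_k\varphi_k(w_k)=\|a_k\|-\varphi_k(p_k)-\varepsilon\varphi_k(w_{k-1})\ge\varepsilon.$$
Second, (12) gives
$$\|p_k+t_ke\|\le\frac{\|p_k\|+2\varepsilon}{1-\varepsilon}\le\|p_k\|+5\varepsilon.$$
In view of $\rho_k\le3$ and (11), it follows that
$$\varphi_k(w_k)\ge\varepsilon/3,\qquad |t_k|\le1/6. \tag{14}$$

**Step 3. The path.** Let $A=15/\varepsilon$ and $y_0=0$, and define
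$$y_{2k-1}=y_{2k-2}-\delta_ka_k,\qquad y_{2k}=y_{2k-1}-A\delta_kw_k.$$
Put $\chi_{2k-1}=\varphi_k$ and $\chi_{2k}=\psi_k$. Then $\chi_m$ norms $y_{m-1}-y_m\neq0$, and $\chi_m(e)=0$.

We verify the first condition in (9). Since $\psi_k$ vanishes on $F$, (13) gives
$$\psi_k(y_{2k}-y_l)=\varepsilon\delta_{k+1}\qquad(l>2k).$$
For $l\ge2k$, (13) and $\varphi_k(w_k)>0$ give
$$\varphi_k(y_{2k-1}-y_l)\ge A\delta_k\varphi_k(w_k)+\sum_{j=k+1}^{\lceil l/2\rceil}\delta_j\varphi_k(p_j).$$
The first term is at least $5\delta_k$ by (14). In the sum, each complete triple $j=3q+1,3q+2,3q+3$ contributes a multiple of $\varphi_k(e)=0$. At most four terms remain, each of modulus at most $\delta_k$. So the right side is at least $\delta_k$.

Thus the first condition in (9) holds with $\eta_{2k-1}=\delta_k$ and $\eta_{2k}=\varepsilon\delta_{k+1}$.

**Step 4. Convergence modulo $e$.** Put
$$\tau_{2m-1}=\tau_{2m}=\sum_{k\le m}\delta_k\Big(\frac{\theta_k}3+t_k\Big).$$
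We claim that $z_l=y_l+\tau_le$ converges in norm. We have
$$-z_{2m}=\sum_{k\le m}\delta_k\Big(p_k-\frac{\theta_k}3e\Big)+\sum_{k\le m}(A+\rho_k)\delta_kw_k+\sum_{k<m}\varepsilon\delta_{k+1}w_k.$$
The first series converges, because its terms tend to zero and cancel in triples by (8).

The other two have the form $\sum\alpha_kw_k$ with $|\alpha_k|\le(A+3)\delta_k$. For any $I\subset B_i$, orthogonality in $H_i$ yields
$$\Big\|\sum_{k\in I}\alpha_kw_k\Big\|\le2\Big(\sum_{k\in I}\alpha_k^2\Big)^{1/2}\le4(A+3)2^{-i}.$$
So these series converge as well. Since $z_{2m}-z_{2m-1}\to0$, the claim follows.

Let $z=\lim z_l$. For $l>m$ we have $\chi_m(y_m-z_l)=\chi_m(y_m-y_l)\ge\eta_m$. Letting $l\to\infty$ gives the second condition in (9). Lemma 3.2 now provides a function $f$, minimized at $z$, and a proximal sequence $\{x_n\}$ along the path. The lengths of the segments of the path tend to zero.

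**Step 5. The signs.** By (14), the number $\theta_k/3+t_k$ has the sign $\theta_k$ and modulus between $1/6$ and $1/2$. Hence over each block $\tau_l$ moves monotonically, in the direction of the sign of that block, by a total amount between $1/2$ and $3/2$.

If all signs are $+1$, then $\tau_l\to\infty$. Thus $\|x_n\|\to\infty$, which proves (i).

For (ii), give a block the sign $+1$ if the current value of $\tau_l$ is nonpositive (starting from $\tau_0=0$), and $-1$ otherwise. Then $|\tau_l|\le3/2$, the increments of $\tau_l$ tend to zero, and
$$\limsup\tau_l-\liminf\tau_l\ge1/2.$$
So $\{x_n\}$ is relatively compact, and its cluster points form a nondegenerate segment of $z+\mathbf Re$. With $M=\sup\|x_n\|$, the function $f(x)+\max\{0,\|x\|-M\}$ is coercive, Lipschitz and convex, and $\{x_n\}$ is a proximal sequence of it. ∎

We now obtain the announced characterization.

**Theorem 3.4.** *Let $E$ be an infinite-dimensional Banach space and let $\sigma_n\to\infty$. The following are equivalent:*

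(a) *The norm of $E$ is induced by an inner product.*

(b) *Every infinite proximal sequence of a coercive Lipschitz convex function converges weakly.*

(c) *Every proximal sequence of a Lipschitz convex function with a minimizer is bounded.*

(d) *There is $C$ such that* (2) *holds for all Lipschitz convex $f$, all minimizers $u$ of $f$ and all proximal sequences of $f$.*

*Proof.* By [4, 11], (a) implies the other statements. Suppose that (a) fails. Then (b) and (c) fail by Theorem 3.3.

To disprove (d), take $f$ and $\{x_n\}$ from Theorem 3.3(i), with a minimizer $z$. Fix $k\ge1$, let $\chi$ norm $x_k-z$, and put $s=\|x_k-z\|/2$. As $x_k$ is not a minimizer, $G_k>0$. Choose $n>k$ so large that $\mu=s/(\sigma_n-\sigma_k)$ satisfies
$$\mu\le G_k,\qquad 2\mu s\le f(x_k)-f(z).$$
Define
$$\ell(x)=f(x_k)+\mu\chi(x-x_k),\qquad \tilde f=\max\{f,\ \ell,\ \ell(z)\}.$$

Since $f(z)\le\ell(z)$, the point $z$ minimizes $\tilde f$, and $\tilde f=\ell$ on $[x_k,z]$. By (6), $\tilde f=f$ at $x_1,\dots,x_k$. Hence $x_0,\dots,x_k$, followed by the points
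$$x_j'=x_k-\frac{\sigma_j-\sigma_k}{2(\sigma_n-\sigma_k)}(x_k-z)\qquad(k<j\le n),$$
is a proximal sequence of $\tilde f$; the new steps satisfy (5) with $g_j=\mu\chi$. Finally,
$$\tilde f(x_n')-\tilde f(z)=\mu s\ge\frac{\|x_k-z\|^2}{4\sigma_n}.$$
Here $\|x_k-z\|$ is arbitrarily large while $\|x_0-z\|$ is fixed, so (d) fails. ∎

**Remark 3.5.** Let $E=\ell_2\oplus_2\ell_p^3$ with $1<p<\infty$ and $p\ne2$. This space is uniformly convex and uniformly smooth, $J$ is weakly sequentially continuous, and the norm is nearly Euclidean for $p$ near $2$. For $\lambda_n\equiv1$, the function in Theorem 3.3(ii) meets all the hypotheses of Alber and Yao recalled in §1. On this function, (3) converges weakly by [14], while (4) does not.

Since strictly convex Banach spaces are Busemann spaces, Theorem 3.3 also shows that Bačák's convergence theorem for CAT(0) spaces [2] does not extend to Busemann spaces.

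**Remark 3.6.** In Lemma 3.2, traverse the $m$-th segment with constant speed $\mu_m$. This gives a Lipschitz curve on $[0,\infty)$ that solves $0\in J(x'(t))+\partial f(x(t))$ almost everywhere. So Bruck's weak convergence theorem for subgradient flows [5] also fails, for this equation, in every infinite-dimensional Banach space that is not a Hilbert space.

## 4. RATES OF CONVERGENCE

Let $\{x_n\}$ be a proximal sequence of a proper convex function $f$, and let $f(u)<\infty$. After translations we may assume that $u=0$ and $f(0)=0$. Put $\Delta_n=f(x_n)$ and $r_n=\|x_n\|$.

By (6), $\{\Delta_n\}$ is nonincreasing, and we consider only indices with $\Delta_n>0$. For such $n\ge1$ we have $g_n\ne0$. Put $\varphi_n=g_n/G_n$ and $h_n=\varphi_n(x_n)$. The subgradient inequality and (5) give
$$0<\Delta_n\le G_nh_n,\qquad \Delta_{n-1}\ge\Delta_n+G_ns_n,\qquad h_n+s_n\le r_{n-1}. \tag{15}$$

Fix an index $i$ with $\Delta_i<\infty$, and let $R_n=r_i+s_{i+1}+\dots+s_n\ge r_n$ for $n\ge i$. By (15),
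$$\frac{\Delta_n}{\Delta_{n-1}}\le\frac{h_n}{h_n+s_n}\le1-\frac{s_n}{R_{n-1}}\qquad(n>i).$$
Therefore $s_n<R_{n-1}$ and
$$R_n\Delta_n\le\Big(1-\frac{s_n^2}{R_{n-1}^2}\Big)R_{n-1}\Delta_{n-1}. \tag{16}$$
In particular, $r_n\Delta_n\le r_i\Delta_i$. In a superreflexive space, (16) cannot remain close to an equality $R_n\Delta_n=R_i\Delta_i$ for long.

**Lemma 4.1.** *Let $E$ be superreflexive. There is $\delta\in(0,1)$, depending only on $E$, with the following property. If $m$ is the first index with $R_m\ge2R_i$, and $\Delta_m>0$, then $R_m\Delta_m\le(1-\delta)R_i\Delta_i$.*

*Proof.* Take $N$ and $\kappa$ from Lemma 2.6, and fix $\omega\in(0,1/N]$ with $\kappa(1+N\omega)<1$. By reindexing and rescaling, assume that $i=0$ and $R_0=\Delta_0=1$. Suppose that $R_m\Delta_m>1-\delta$. Below, $o(1)$ denotes quantities that tend to zero with $\delta$, at a rate depending only on $N$ and $\omega$.

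By (16),
$$1-\delta<R_n\Delta_n\le1,\qquad s_n\le2\sqrt\delta\qquad(1\le n\le m).$$
For $0\le j\le N$, let $n_j\le m$ be the first index with $R_{n_j}\ge1+j\omega$. Then
$$R_{n_j}=1+j\omega+o(1),\qquad \Delta_{n_j}=(1+j\omega)^{-1}+o(1).$$
For small $\delta$ the indices $n_j$ are distinct, and the vectors
$$v_j=\frac{x_{n_{j-1}}-x_{n_j}}{R_{n_j}-R_{n_{j-1}}}\qquad(1\le j\le N)$$
lie in the unit ball.

Fix $1\le k<N$, and write $n=n_k$ and $\varrho=1+k\omega$. Let $l$ be the last index with $R_l\le R_n-\sqrt\delta$, so that $\sqrt\delta\le R_n-R_l\le3\sqrt\delta$. By (6),
$$G_n\le\frac{\Delta_l-\Delta_n}{R_n-R_l}\le\frac1{R_lR_n}+\sqrt\delta=\varrho^{-2}+o(1).$$
Hence $\varphi_n(x_n)\ge\Delta_n/G_n\ge\varrho-o(1)$. Since $\|x_0\|=1$, it follows that
$$\varphi_n(x_n-x_0)\ge k\omega-o(1).$$
The subgradient inequality also gives
$$\varphi_n(x_n-x_{n_N})\ge\frac{\Delta_n-\Delta_{n_N}}{G_n}\ge\frac{(N-k)\omega}{1+N\omega}-o(1).$$

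Up to vectors of norm $o(1)$, we have $x_n-x_0=-\omega\sum_{j\le k}v_j$ and $x_n-x_{n_N}=\omega\sum_{j>k}v_j$. Adding the last two inequalities yields
$$\Big\|\sum_{j>k}v_j-\sum_{j\le k}v_j\Big\|\ge\frac N{1+N\omega}-o(1).$$
For small $\delta$, the right side exceeds $\kappa N$ for every $k$. This contradicts (7). ∎

**Theorem 4.2.** *Let $E$ be a Banach space. In* (i) *and* (ii)*, let $\{x_n\}$ be a proximal sequence of a proper convex function $f$ with arbitrary parameters $\lambda_n>0$, let $f(u)<\infty$, and let $n\ge1$.*

(i) *We have*
$$f(x_n)-f(u)\le\frac{\|x_0-u\|^2}{2\lambda_1}\Big(\frac{\lambda_1}{\sigma_n}\Big)^{1/3}.$$
*In particular, $f(x_n)\to\inf f$ if the sequence is infinite and $\sigma_n\to\infty$.*

(ii) *If $E$ is superreflexive, there is $a>1/3$, depending only on $E$, such that*
$$f(x_n)-f(u)\le\frac{16\|x_0-u\|^2}{\lambda_1}\Big(\frac{\lambda_1}{\sigma_n}\Big)^{a}.$$

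(iii) *Let $E$ be non-superreflexive and $\lambda_k\equiv1$. For each $n\ge1$ there are a Lipschitz convex function $f$, a minimizer $u$ and a proximal sequence $x_0,\dots,x_n$ with*
$$\|x_0-u\|\le1,\qquad f(x_n)-f(u)\ge\tfrac1{11}n^{-1/3}.$$

*Proof.* For (i) and (ii) we may assume that $\Delta_n>0$. Then $r_0>0$, and by rescaling we may take $r_0=\lambda_1=1$. From (15), $\Delta_1\le s_1(1-s_1)\le1/4$ and $r_1\le2$.

For $2\le k\le n$, (15) also gives
$$\frac1{\Delta_k}-\frac1{\Delta_{k-1}}\ge\frac{G_ks_k}{\Delta_k(\Delta_k+G_ks_k)}\ge\frac{\lambda_k}{h_k(h_k+s_k)}\ge\frac{\lambda_k}{r_{k-1}^2}.$$
Suppose that $r_k\Delta_k^\gamma\le K$ for $1\le k\le n$, and put $b=1+2\gamma$. By convexity of $t\mapsto t^b$,
$$\Delta_k^{-b}-\Delta_{k-1}^{-b}\ge b\,\Delta_{k-1}^{-2\gamma}\,\frac{\lambda_k}{r_{k-1}^2}\ge\frac{b\lambda_k}{K^2}.$$
Summing over $k$, we obtain
$$\Delta_n^{-b}\ge4^b+\frac{b(\sigma_n-1)}{K^2}. \tag{17}$$

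(i) By (16) we may take $\gamma=1$ and $K=1/2$. Then (17) gives $\Delta_n^{-3}\ge8\sigma_n$.

(ii) Take $\delta$ from Lemma 4.1, and define $\gamma\in(0,1)$ by $4^{1-1/\gamma}=1-\delta$. In the situation of that lemma, $\rho=R_m/R_i$ lies in $[2,4]$, because $s_m<R_{m-1}$. So
$$\frac{\Delta_m}{\Delta_i}\le\frac{1-\delta}{\rho}\le\rho^{-1/\gamma},\qquad\text{and hence}\qquad r_m\Delta_m^\gamma\le r_i\Delta_i^\gamma.$$
From index $i$ until such an $m$ is reached, we have $r_k\le2r_i$ and $\Delta_k\le\Delta_i$. Start with $i=1$, and restart with $i=m$ each time. This gives
$$r_k\Delta_k^\gamma\le2r_1\Delta_1^\gamma\le4\qquad(1\le k\le n).$$
Now (17) yields $\Delta_n^{-b}\ge\sigma_n/16$, and (ii) follows with $a=1/b>1/3$.

(iii) Let $\varepsilon>0$ be small, depending on $n$. By Lemma 2.6 with $N=n+1$, there are $v_0,\dots,v_n$ in the unit ball such that all the vectors $\sum_{j\ge k}v_j-\sum_{j<k}v_j$, $1\le k\le n$, have norm as close to $n+1$ as we wish. Choose functionals $\varphi_k$ norming these vectors, and perturb each pair $(v_k,\varphi_k)$ by Lemma 2.7. We obtain $\|v_k\|=\|\varphi_k\|=\varphi_k(v_k)=1$ for $1\le k\le n$, and
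$$\varphi_k(v_j)\ge1-\varepsilon\quad(j>k),\qquad \varphi_k(v_j)\le-1+\varepsilon\quad(j<k).$$

Put $s_k=\frac15k^{-2/3}$ and $c_k=\sum_{j>k}s_j^2$. Let $x_0=-v_0$ and $x_k=x_{k-1}-s_kv_k$. Define
$$\ell_k(x)=c_k+s_k\varphi_k(x-x_k),\qquad f=\max\{0,\ell_1,\dots,\ell_n\}.$$

For $l\le k$ we have $\ell_k(x_l)\le c_l$, as in (10). For $k<l\le n$ the same holds once $(1-\varepsilon)s_k\ge s_{k+1}$ for all $k<n$, because then
$$\ell_k(x_l)\le c_k-(1-\varepsilon)s_k\sum_{j=k+1}^ls_j\le c_l.$$
So $f(x_k)=\ell_k(x_k)=c_k$, and (5) holds with $g_k=s_k\varphi_k$.

It remains to show that $0$ minimizes $f$. Comparison with integrals gives
$$1+\sum_{j<k}s_j-s_k\ge\tfrac15+\tfrac35k^{1/3},\qquad c_k\le\tfrac3{25}k^{-1/3}=\tfrac35k^{1/3}s_k.$$
For small $\varepsilon$ it follows that
$$\varphi_k(x_k)\ge(1-\varepsilon)\Big(1+\sum_{j<k}s_j\Big)-s_k\ge\tfrac35k^{1/3}\qquad(1\le k\le n).$$
Thus $\ell_k(0)\le0$ for every $k$, and $f(0)=0=\min f$. Finally,
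$$f(x_n)=c_n\ge\tfrac3{25}(n+1)^{-1/3}\ge\tfrac1{11}n^{-1/3}.\qquad∎$$

In particular, let $E$ be infinite-dimensional, uniformly convex and uniformly smooth, as in the setting of [1, 6]. Then the values in (4) converge with an exponent greater than $1/3$, without any boundedness assumption on $\partial f$ or on the sublevel sets. However, Güler's estimate (2) holds for all $f$ with a common constant only if $E$ is a Hilbert space.

## REFERENCES

1. Ya. I. Alber and J. C. Yao, Another version of the proximal point algorithm in a Banach space, *Nonlinear Anal.*, **70** (2009), 3159–3171.
2. M. Bačák, The proximal point algorithm in metric spaces, *Israel J. Math.*, **194** (2013), 689–701.
3. B. Bollobás, An extension to the theorem of Bishop and Phelps, *Bull. London Math. Soc.*, **2** (1970), 181–182.
4. H. Brézis and P.-L. Lions, Produits infinis de résolvantes, *Israel J. Math.*, **29** (1978), 329–345.
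5. R. E. Bruck, Asymptotic convergence of nonlinear contraction semigroups in Hilbert space, *J. Funct. Anal.*, **18** (1975), 15–26.
6. L. C. Ceng, S. Huang and Y. C. Liou, Hybrid proximal point algorithms for solving constrained minimization problems in Banach spaces, *Taiwanese J. Math.*, **13** (2009), 805–820.
7. A. Daniilidis, G. David, E. Durand-Cartagena and A. Lemenant, Rectifiability of self-contracted curves in the Euclidean space and applications, *J. Geom. Anal.*, **25** (2015), 1211–1239.
8. R. A. DeVore and V. N. Temlyakov, Some remarks on greedy algorithms, *Adv. Comput. Math.*, **5** (1996), 173–187.
9. A. Dvoretzky, Some results on convex bodies and Banach spaces, In: *Proc. Internat. Sympos. Linear Spaces*, Jerusalem, 1961, pp. 123–160.
10. G. Ewald, D. G. Larman and C. A. Rogers, The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space, *Mathematika*, **17** (1970), 1–20.
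11. O. Güler, On the convergence of the proximal point algorithm for convex minimization, *SIAM J. Control Optim.*, **29** (1991), 403–419.
12. R. C. James and J. J. Schäffer, Super-reflexivity and the girth of spheres, *Israel J. Math.*, **11** (1972), 398–404.
13. S. Kakutani, Some characterizations of Euclidean space, *Japan. J. Math.*, **16** (1939), 93–97.
14. S. Kamimura, F. Kohsaka and W. Takahashi, Weak and strong convergence theorems for maximal monotone operators in a Banach space, *Set-Valued Anal.*, **12** (2004), 417–429.
15. S. Kamimura and W. Takahashi, Strong convergence of a proximal-type algorithm in a Banach space, *SIAM J. Optim.*, **13** (2002), 938–945.
16. J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces I*, Springer, Berlin, 1977.
17. B. Martinet, Régularisation d'inéquations variationnelles par approximations successives, *Rev. Franç. Inform. Rech. Opér.*, **4** (1970), 154–159.
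18. I. Mukherjee, C. Rudin and R. E. Schapire, The rate of convergence of AdaBoost, *J. Mach. Learn. Res.*, **14** (2013), 2315–2347.
19. S. Ohsawa and W. Takahashi, Strong convergence theorems for resolvents of maximal monotone operators in Banach spaces, *Arch. Math.*, **81** (2003), 439–445.
20. S. Ohta and K.-T. Sturm, Non-contraction of heat flow on Minkowski spaces, *Arch. Ration. Mech. Anal.*, **204** (2012), 917–944.
21. G. Pisier, *Martingales in Banach Spaces*, Cambridge University Press, 2016.
22. P. Richtárik and X. Qian, Broximal gradient descent in general norms: convergence without Fejér monotonicity, arXiv:2611.24645 (2026).
23. R. T. Rockafellar, Monotone operators and the proximal point algorithm, *SIAM J. Control Optim.*, **14** (1976), 877–898.
24. M. V. Solodov and B. F. Svaiter, Forcing strong convergence of proximal point iterations in a Hilbert space, *Math. Programming*, **87** (2000), 189–202.
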